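# Exact and efficient two-sample tests for the convex transform order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $G$ be continuous cumulative distribution functions, both unknown. Given a sample from each, we test whether they are ordered in the convex transform order. We construct tests which, for all sample sizes, have size exactly $\alpha$ whenever $F$ and $G$ agree up to location and scale, and have power monotone in both distributions. We show that these properties cost no power asymptotically. One test is optimal in Bahadur's sense at every pair of continuous distributions. Another is consistent against every alternative and attains the local power bound in a prescribed direction, simultaneously for all regular distributions. For log-concave densities, a new inequality for convex functions shows that this bound is the parametric one. As special cases, we obtain efficient tests against a known reference distribution, and an exact and efficient test of symmetry about an unknown centre.

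## 1. Introduction

The convex transform order of van Zwet (1964) compares the shapes of two distributions, regardless of location and scale. The relation $F\le_cG$ says that $G$ is more skewed to the right than $F$ or, in reliability, that $F$ ages faster than $G$. If $G$ is held fixed, the order defines a convex-ordered family. For instance, the exponential distribution gives the increasing hazard rate class.

When $G$ is known, there are tests with exact size and monotone power. They go back to Proschan and Pyke (1967), Bickel and Doksum (1969) and Barlow and Doksum (1972); see also Lando et al. (2023). Lando and Benjrada (2025) obtained such tests for an arbitrary $G$, by applying Jensen's inequality to estimated expected order statistics. Their consistency results need conditions on moments or tails, and in their simulations the tests are less powerful than that of Proschan and Pyke against monotone hazard rates. This raises two questions. Can the finite sample guarantees be kept when $G$ is unknown? And how much power do they cost?

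We answer both. Given independent samples from $F$ and $G$, we test
$$\mathcal H_0:G\le_cF\qquad\text{versus}\qquad\mathcal H_1:G\not\le_cF.$$
The alternative contains all pairs with $F\le_cG$ that do not belong to the same location-scale family. Two-sample procedures for this and related orders have been based on large-sample approximations (Hollander et al., 1986; Aly, 1990), and we know of none with exact size. The difficulty is that the samples cannot be pooled, since their locations and scales differ, while the null distribution cannot be simulated, since the common shape is unknown.

The rest of the article proceeds as follows. Section 2 gives preliminary notions and two simple exact tests. In Section 3, we bound the power of any valid test, at fixed and at local alternatives, and show that the local bound is the parametric one under log-concavity (Theorem 1). Section 4 contains the main results. We construct two exact tests with monotone power (Theorem 2), and prove that they attain the two bounds (Theorems 3 and 4). Section 5 discusses special cases and limitations. All proofs are in Appendix A.

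## 2. Preliminaries

### 2.1. Notations

We observe independent random samples $X=(X_1,\dots,X_n)$ from $F$ and $Y=(Y_1,\dots,Y_m)$ from $G$, and put $N=n+m$. Both cumulative distribution functions (CDFs) are continuous, so ties may be ignored. Monotonicity is meant in the weak sense. We write $I_G=\{x:0<G(x)<1\}$ and $\bar\rho=1-\rho$. The standard normal CDF is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The law of $h(X_1)$ is denoted by $h_\#F$, and $\mathcal C$ is the set of increasing concave bijections of $\mathbb R$.

**Definition 1.** We write $F\le_cG$ if $F=h_\#G$ for a strictly increasing concave function $h$ on $I_G$.

If both supports are intervals, this means that $G^{-1}\circ F$ is convex. Tests may be randomised, and $\beta(F,G)$ denotes the probability of rejection.

**Definition 2.** A test is

1. *valid* at level $\alpha$ if $\beta(F,G)\le\alpha$ whenever $G\le_cF$;
2. *exact* at level $\alpha$ if $\beta(F,G)=\alpha$ whenever $F$ and $G$ belong to the same location-scale family;
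3. *monotone* if $\beta(F',G')\ge\beta(F,G)$ whenever $F'\le_cF$ and $G\le_cG'$.

The power of a monotone test is location and scale-invariant in each argument, so its exactness need only be checked for $F=G$. An exact monotone test is valid, and is unbiased against $F\le_cG$.

### 2.2. Isotonic statistics

A statistic is *isotonic* if it does not decrease when a strictly increasing concave function is applied to all observations. The statistics $T^{G+}_{m,p}$ of Lando and Benjrada (2025) are examples. We shall use the simplest instance of their Jensen argument: the ratios of order statistics
$$R_{ijl}(x)=\frac{x_{(j)}-x_{(i)}}{x_{(l)}-x_{(i)}},\qquad i<j<l,$$
are isotonic. Exact tests can then be obtained by ranking blocks of observations, as Moses (1963) did for dispersion.

**Proposition 1.** *Cut both samples into disjoint blocks of equal size. Score each block by the same isotonic statistic, adding independent, identically distributed continuous noise if ties are possible. Reject for large values of a linear rank statistic of the $X$-blocks with increasing scores, randomising at the critical value. This test is exact and monotone.*

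The easiest choice is Wilcoxon's test applied to $R_{123}$ on blocks of three. Large blocks give a uniform power guarantee. Let
$$d(F,G)=\inf_{h\in\mathcal C}\sup_z|h_\#F(z)-G(z)|.$$

**Proposition 2.** *Let $r=\lceil\log_2(1/\alpha)\rceil$ and $k=\lfloor\min(n,m)/r\rfloor\ge1$. Form $r$ disjoint pairs, each made of an $X$-block and a $Y$-block of size $k$, with empirical CDFs $F_k$ and $G_k$. Apply the one-sided sign test to the $r$ differences $d(F_k,G_k)-d(G_k,F_k)$, breaking ties at random. This test is exact and monotone. If $F\le_cG$, its power is at least $1-4r\exp\{-k\,d(F,G)^2/8\}$.*

## 3. Upper bounds for the power

### 3.1. Fixed alternatives

Let $\mathrm{KL}$ denote the Kullback–Leibler divergence. With $M=\rho P+\bar\rho Q$, define
$$\mathrm{JS}_\rho(P,Q)=\rho\,\mathrm{KL}(P\|M)+\bar\rho\,\mathrm{KL}(Q\|M),\qquad J_\rho(F,G)=\inf_{h\in\mathcal C}\mathrm{JS}_\rho(h_\#F,G).$$
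The Jensen–Shannon divergence $\mathrm{JS}_\rho$ gives the best exponential rate for the level in the ordinary two-sample problem (Hájek, 1974; for recent work, see Ramdas, 2026). In our problem, this role belongs to $J_\rho$.

**Proposition 3.** *Let $\rho\in(0,1)$.*

1. *$J_\rho(F,G)=0$ if and only if $G\le_cF$.*
2. *Let $n/N\to\rho$, and consider any tests valid at levels $\alpha_N$. If $\liminf N^{-1}\log(1/\alpha_N)>J_\rho(F,G)$, then $\beta(F,G)\to0$.*

### 3.2. Local alternatives

A direction of departure is specified by a continuous increasing function $w:[0,1]\to[-1,1]$, which is fixed hereafter. Let $\eta_0(x)=\int_0^xw(G(y))\,dy$. For $|t|<1$, let $G_t$ be the law of $Y_1-t\eta_0(Y_1)$. Thus the ratio of the quantile densities of $G_t$ and $G$ is $1-tw$, and $G_t$ decreases with $t$ in the convex transform order.

Suppose that $G$ has a density $g$ which is positive and locally absolutely continuous on $I_G$. Put
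$$S\psi=(g\psi)'/g,\qquad\|\psi\|^2=\int(S\psi)^2\,dG.$$
Let $\mathbb H$ be the space of locally absolutely continuous $\psi$ on $I_G$ such that $\|\psi\|<\infty$ and $g\psi\to0$ at both ends. Then $S$ is an isometry from $\mathbb H$ onto the centred functions in $L^2(G)$.

**Definition 3.** Such a $G$ is *regular* if some function $\eta$, differing from $\eta_0$ by an affine function, belongs to $\mathbb H$.

The uniform, exponential, normal, logistic, gamma, Weibull, beta, log-logistic, Fréchet and Cauchy distributions are regular for every $w$. In each case, it suffices to make $\eta$ vanish at the finite endpoints of the support. Define
$$e_G=\inf\{\|\eta+\psi\|:\psi\in\mathbb H\text{ convex}\},\qquad i_G=\inf\{\|\eta+\psi\|:\psi\in\mathbb H\text{ affine}\}.$$
Here $i_G^2$ is the efficient Fisher information for $t$ when location and scale are unknown. We consider the regime
$$n,m\to\infty,\qquad n/N\to\rho\in[0,1),\qquad\delta=a\sqrt{\bar\rho}-b\sqrt\rho>0,\tag{1}$$
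where $a,b\in\mathbb R$ are fixed.

**Proposition 4.** *Let $G$ be regular. Under (1), any tests valid at level $\alpha$ satisfy*
$$\limsup\beta(G_{a/\sqrt n},G_{b/\sqrt m})\le\Phi(\delta e_G-z_\alpha).$$
*If the level is only required when both distributions are location-scale transforms of the same $G_t$, the bound holds with $i_G$ in place of $e_G$.*

Clearly, $e_G\le i_G$. The gap measures the price of controlling the level over all of $\mathcal H_0$, rather than within a parametric model.

**Theorem 1.** *If $G$ is regular and $g$ is log-concave, then $e_G=i_G$.*

This is a correlation inequality for convex functions, in the metric of Fisher information. It is related to the covariance inequalities of Hu (1997) and Bonnefont et al. (2024). Section 5 shows that it fails for some heavy-tailed distributions.

## 4. A new class of tests

### 4.1. Finite sample properties

**The omnibus test.** The tests of Proposition 1 cannot reach the bound of Proposition 3 with large blocks, since there are then too few possible rankings. We start instead from a conservative statistic, and make it exact by exchanging parts of the two samples. Assume that $n,m\ge3$ and $\alpha\le1/2$.

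For a sample $x$, let $\mathbf r(x)$ be the array of the integers $\lfloor NR_{ijl}(x)\rfloor$. Let $W(x)\in[0,1]$ be the mean of its entries, divided by $N$. Note that $W$ is a U-statistic of order three.

Given samples $x,y$ of sizes $n',m'$, without ties, divide the pooled ranks into $K=\lfloor\sqrt N\rfloor$ consecutive cells, whose sizes differ by at most one. Let $n_j,m_j$ be the counts of the two samples in cell $j$. Put
$$\Psi(u,v)=u\log\frac u{u+v}+v\log\frac v{u+v},\qquad\mathcal I(x,y)=\sum_{j=1}^K\Psi(n_j,m_j)-\Psi(n',m').$$
This is a multinomial likelihood ratio statistic, as in Hoeffding (1965). Define
$$D(x,y)=\min\{\mathcal I(x',y'):\mathbf r(x')\ge\mathbf r(x),\ \mathbf r(y')\le\mathbf r(y)\},$$
where the inequalities are entrywise, and $x',y'$ range over samples of the same sizes, without ties.

Let $s=\lfloor nm/N\rfloor$. Split $X$ into parts $X^1,X^2$ of sizes $n-s$ and $s$. Split $Y$ into parts $Y^1,Y^2$ of sizes $s$ and $m-s$. Set
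$$T=D(X^1,Y^1)+D(X^2,Y^2),\qquad T^*=D(X^1,X^2)+D(Y^1,Y^2).$$
Let $\varepsilon=\alpha/N$ and $c=\log(1/\varepsilon)+(2K+6)\log(N+1)$. Let $Q$ be the proportion of all splits of these sizes for which $T^*\ge c$. The omnibus test rejects with probability
$$\varphi=\alpha+(1-\alpha-\varepsilon)\{\mathbf 1(T\ge c)-Q\}+\varepsilon\{W(X)-W(Y)\}.\tag{2}$$

When $F=G$, the statistic $Q$ is an unbiased estimator of the unknown probability $P(T\ge c)$. Since $T^*$ only compares each sample with itself, $Q$ is small for every data set. It is not monotone, but the last term of (2) absorbs its variations.

**The adaptive test.** Local efficiency requires a block statistic that depends on $G$. Following Hájek (1962), we choose it from a small pilot sample. This preserves exactness but may destroy monotonicity, because the choice changes with $G$. The next lemma restores it.

**Lemma 1.** *Consider finitely many monotone tests, exact at level $\alpha'$. Select one of them as a function of finitely many non-negative, integer-valued isotonic statistics, with sum at most $B$, computed on $M$ further observations from $G$.*

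*For every $\epsilon\in(0,1/4)$, this procedure can be modified into an exact monotone test which, when $F=G$, takes the same decision with probability at least $1-4\epsilon$. The number of additional observations depends only on $M$, $B$ and $\epsilon$. The new level is a continuous function of $\alpha'$.*

For $k\ge5$, let $\mathcal D_k$ be the finite set of isotonic statistics on blocks of size $k$ given by
$$\kappa(x)=\Big[\sqrt k\Big(\sum_{i<j<l}\lambda_{ijl}R_{ijl}(x)-\mu\Big)\Big]_C,\qquad\lambda_{ijl},\mu,C\in\{0,1/k,2/k,\dots,k\},$$
where $[\cdot]_C$ denotes truncation to $[-C,C]$. With $\tau=k^{-3}$ and $\sigma_\kappa^2=\mathrm{Var}_G\,\kappa+1/k$, put
$$\Delta(\kappa)=\frac{\mathbb E_{G_\tau}\kappa-\mathbb E_G\kappa}{\tau\sqrt k\,\sigma_\kappa}.$$
Let $\nu=\min(n,m)$ and $q=\lfloor\sqrt\nu\rfloor$. The following steps use disjoint parts of the data.

1. Take $M$ observations from $G$. Form a second sample by multiplying their $j$-th spacing by $1-\tau w(j/M)$. Round all ratios $R_{ijl}$ of both samples down to multiples of $1/M$. Estimate the moments in $\Delta(\kappa)$ by U-statistics of these rounded ratios, and let $\hat\kappa$ maximise the estimate over $\mathcal D_k$.
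2. Cut the bulk of both samples into groups of $q$ blocks of size $k$. Score each group by $q^{-1/2}\sum\hat\kappa(\text{block})$, plus independent $\mathcal N(0,1/k)$ noise. Apply the normal scores rank test at level $\alpha'$.
3. Modify this procedure by Lemma 1, with $\epsilon=1/k$.
4. Reject also if the omnibus test, applied at level $1/\nu$ to $q$ observations from each sample, rejects.

We take $M=M(k)$ so large that, for every continuous $G$, all the $\Delta(\kappa)$ are estimated within $1/k$ with probability at least $1-1/k$. The appendix shows that this is possible. We let $k\to\infty$ so slowly that $k\le\log\nu$ and steps 1 and 3 use at most $q$ observations from each sample. Finally, $\alpha'$ is chosen to make the overall level equal to $\alpha$. When $\nu$ is too small for these choices, we reject with probability $\alpha$.

**Theorem 2.** *The omnibus test and the adaptive test are well defined, exact at level $\alpha$, and monotone. In particular, they are valid on $\mathcal H_0$ and unbiased against $F\le_cG$.*

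### 4.2. Asymptotic properties

The two tests attain the bounds of Section 3.

**Theorem 3.** *Let $n/N\to\rho\in(0,1)$, and apply the omnibus test at levels $\alpha_N\le1/2$. Then $\beta(F,G)\to1$ for every pair of continuous CDFs such that*
$$\limsup N^{-1}\log(1/\alpha_N)<J_\rho(F,G).$$

By Proposition 3, no valid test can detect $(F,G)$ at levels with a larger exponent, even if it is designed for that particular pair. Neither densities nor moments are assumed.

**Theorem 4.** *Fix $\alpha\in(0,1)$. As $n,m\to\infty$, the adaptive test is consistent against every pair in $\mathcal H_1$. Moreover, for every regular $G$, under (1),*
$$\beta(G_{a/\sqrt n},G_{b/\sqrt m})\to\Phi(\delta e_G-z_\alpha).$$
*If $g$ is also log-concave, this limit equals the parametric bound $\Phi(\delta i_G-z_\alpha)$.*

The test depends on the direction $w$, but not on $G$.

## 5. Special cases and limitations

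### 5.1. A known reference distribution

If $G$ is known, simulate $m=n^2$ observations from it and apply the adaptive test. We obtain an exact monotone test for the problem of Lando and Benjrada (2025). It is consistent against every $F$ with $G\not\le_cF$, without tail conditions. If $G$ is regular, its power at $G_{a/\sqrt n}$, for $a>0$, tends to $\Phi(ae_G-z_\alpha)$. This is optimal among exact monotone one-sample tests, because for $\rho=b=0$ the proof of Proposition 4 leaves the second distribution equal to $G$.

### 5.2. Symmetry about an unknown centre

Given a sample $Z_1,\dots,Z_{2n}$, apply the adaptive test to $X_i=-Z_i$ and $Y_i=Z_{n+i}$. Its size is exactly $\alpha$ for every continuous symmetric distribution, whatever the centre. Since reflection reverses the order, its power increases with the law of $Z_1$ in the convex transform order. By comparison, the triples test of Randles et al. (1980) is distribution-free only asymptotically.

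Splitting the sample loses nothing. Let $w(1-u)=-w(u)$, and let $G$ be regular, log-concave and symmetric about zero. Then the reflection of $G_{-t}$ is $G_t$. Theorem 4, with $a=-b=\delta/\sqrt2$, shows that the power at $G_{-\delta/\sqrt{2n}}$ tends to $\Phi(\delta i_G-z_\alpha)$. This is the parametric bound for all $2n$ observations, with $G$ known up to location and scale.

### 5.3. Heavy tails

The ratio $e_G/i_G$ can be arbitrarily small. Let $G$ be the law of $\sinh(\sigma Z)$, with $Z$ standard normal. Put $\zeta(x)=\sqrt{1+x^2}$ and $\eta(x)=\zeta(\min(x,0))$, so that $w=\eta'\circ G^{-1}$. Since $\zeta-\eta$ is convex, $e_G\le\|\zeta\|=1/\sigma$.

On the other hand, as $\sigma\to\infty$,
$$\sigma\int_{-1}^1(S\psi)^2\,dG\to(2\pi)^{-1/2}\int_{-1}^1\{(\psi/\zeta)'\}^2\zeta\,dx.$$
This limit is positive definite on the span of $1$, $x$ and $\eta$. Hence $\liminf\sigma i_G^2>0$, and $e_G^2/i_G^2=O(1/\sigma)$. By Proposition 4, this loss affects every valid test.

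### 5.4. Limitations

Theorems 3 and 4 are pointwise asymptotic statements about randomised tests. The tuning constants were chosen to simplify the proofs, and we give no fast algorithm for $D$. For moderate samples, the tests of Section 2 are the natural starting point.

## Appendix A. Proofs

If $F'\le_cF$, a sample from $F'$ can be obtained by applying a strictly increasing concave function to a sample from $F$. We use this coupling repeatedly.

**Proof of Proposition 1.** Couple the samples and keep the same noise. If $F'\le_cF$ and $G\le_cG'$, passing to $(F',G')$ raises every $X$-score and lowers every $Y$-score. Hence the rank statistic increases. If $F=G$, the ranks are uniformly distributed. ∎

**Proof of Proposition 2.** A strictly increasing concave map on a finite sample extends to a member of $\mathcal C$, and $\mathcal C$ is closed under composition. Also, the Kolmogorov distance is invariant under common increasing bijections. Therefore $d(F_k,G_k)$ increases, and $d(G_k,F_k)$ decreases, under concave maps of the $X$-block and convex maps of the $Y$-block. This proves monotonicity. If $F=G$, the signs are independent and fair.

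If $F\le_cG$, then $d(G,F)=0$, as one sees by restricting the map of Definition 1 to large compact intervals and extending it by tangents. A difference is therefore positive when both $\|F_k-F\|_\infty$ and $\|G_k-G\|_\infty$ are below $d(F,G)/4$. The test rejects when all differences are positive. Now use $P(\|F_k-F\|_\infty\ge x)\le2e^{-2kx^2}$ (Massart, 1990). ∎

The function $\Psi$ is convex, homogeneous of degree one and non-positive, and it vanishes on the axes. Moreover,
$$\mathrm{JS}_\rho(P,Q)=\int\Psi(\rho\,dP,\bar\rho\,dQ)-\Psi(\rho,\bar\rho).\tag{3}$$

**Lemma 2.** *If $h:\mathbb R\to[-\infty,\infty]$ is increasing and has a convex hypograph, then $J_\rho(F,G)\le\mathrm{JS}_\rho(h_\#F,G)$.*

*Proof.* Let $I$ be the largest open interval on which $h$ is finite and strictly increasing. Outside $h(I)$, the law $h_\#F$ is purely atomic. Since $G$ is continuous, only $h(I)$ contributes to the integral in (3). If $I$ is empty, the divergence takes its largest possible value, and we are done.

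Otherwise, restrict $h$ to a compact interval $I'\subset I$ and extend it by tangents to $\tilde h\in\mathcal C$. The laws $\tilde h_\#F$ and $h_\#F$ agree on $h(I')$. As $\Psi\le0$,
$$J_\rho(F,G)\le\int_{h(I')}\Psi(\rho\,dh_\#F,\bar\rho\,dG)-\Psi(\rho,\bar\rho).$$
Let $I'$ increase to $I$. ∎

**Proof of Proposition 3.** If $G\le_cF$, extend the map of Definition 1 by $-\infty$ on the left and by a constant on the right. Lemma 2 gives $J_\rho=0$.

Conversely, if $J_\rho=0$, there are $h_j\in\mathcal C$ with $(h_j)_\#F\to G$ in total variation. The $h_j$ are then locally bounded on $I_F$, so a subsequence converges to an increasing concave $h$, with $h_\#F=G$. Since $G$ has no atoms, $h$ is strictly increasing.

For part 2, choose $h\in\mathcal C$ and $\gamma$ with
$$\mathrm{JS}_\rho(h_\#F,G)<\gamma<\liminf N^{-1}\log(1/\alpha_N).$$
Put $H_2=\rho h_\#F+\bar\rho G$ and $H_1=(h^{-1})_\#H_2$, so that $H_2\le_cH_1$. Under $(F,G)$, the log-likelihood ratio of $(F,G)$ to $(H_1,H_2)$, divided by $N$, converges in probability to $\mathrm{JS}_\rho(h_\#F,G)$. Hence $\beta(F,G)\le e^{N\gamma}\alpha_N+o(1)\to0$. ∎

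We say that a sequence of laws has *tangent* $\xi\in\mathbb H$ at scale $t\to0$ if their root densities equal $\sqrt g\,(1+tS\xi/2)+o(t)$ in $L^2(\mathbb R)$. Every $\xi$ is a tangent, as one sees by normalising $\sqrt g\,|1+tS\xi/2|$.

**Lemma 3.**

1. *If $\xi\in\mathbb H$ has a bounded continuous derivative on $\mathbb R$, the law of $Y_1-t\xi(Y_1)$ has tangent $\xi$ at scale $t$.*
2. *If $\psi\in\mathbb H$ is convex, there are increasing convex bijections $\chi_t$ of $\mathbb R$ with the following property. If $H_t$ has tangent $\xi$ at scale $t\downarrow0$, then $(\chi_t)_\#H_t$ has tangent $\xi-\psi$. If $\psi$ is affine, so is $\chi_t$.*

*Proof.* Put $f=\sqrt g$. For part 1, let $\chi_t$ be the inverse of $x\mapsto x-t\xi(x)$. The root density is $(f\circ\chi_t)\sqrt{\chi_t'}$, and $(\sqrt{\chi_t'}-1)/t\to\xi'/2$ boundedly. Also, $f'\xi\in L^2$, and
$$f\circ\chi_t-f=\int_0^t\{(f'\xi)\circ\chi_s\}\,\chi_s'\,ds.$$
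Indeed, a trajectory can cross an endpoint of $I_G$ only if $\xi\ne0$ there. In that case $f$ vanishes at the endpoint and is absolutely continuous across it. The integrand tends to $f'\xi$ in $L^2$, and $f'\xi+f\xi'/2=fS\xi/2$.

For part 2, let $\chi_s$ now be the local flow of $\dot x=\psi(x)$ on $I_G$. Since $\chi_s'=\exp\int_0^s\psi'\circ\chi_r\,dr$, it is increasing and convex for $s>0$. On the scale $u=G(x)$, its speed is $g\psi=\int_{-\infty}^xS\psi\,dG$. By the Cauchy–Schwarz inequality, this is $o(\sqrt{u(1-u)})$ at both ends. Thus $\sqrt u$ and $\sqrt{1-u}$ move at vanishing speed near the respective ends. Consequently, there are compact intervals $I_t$, on which the flow exists up to time $t$, such that both $I_t$ and $\chi_t(I_t)$ have $G$-probability $1-o(t^2)$. Extend $\chi_t$ from $I_t$ by tangents.

Write $U_sv=(v\circ\chi_s)\sqrt{\chi_s'}$. For $v\in L^2(I_G)$, we have $\|U_sv-v\|_{L^2(I_t)}\to0$ as $0\le s\le t\to0$. This is clear for continuous $v$ with compact support, and it extends because the $U_s$ are contractions. On $I_t$, we have $\partial_sU_sf=U_s(fS\psi)/2$. Hence $U_tf=f(1+tS\psi/2)+o(t)$ in $L^2(\mathbb R)$.

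The root density of $H_t$ is therefore $U_t\{f(1+tS(\xi-\psi)/2)\}+o(t)$. Finally, $U_t$ is unitary on $L^2(\mathbb R)$, and its inverse maps the root density of $H_t$ to that of $(\chi_t)_\#H_t$. ∎

Up to an affine map, $G_t$ is the law of $Y_1-t'\eta(Y_1)$, with $t'=t+O(t^2)$. Since $\mathcal H_0$ and our tests are invariant under such maps, we may assume that $G_t$ has tangent $\eta$ at scale $t$.

We use the standard consequences of a tangent (van der Vaart, 1998, Chapters 6 and 7). For $n$ observations with tangent $\xi$ at scale $n^{-1/2}$, the log-likelihood ratio is $n^{-1/2}\sum S\xi(X_i)-\|\xi\|^2/2+o_P(1)$ under $G$. Contiguity and Le Cam's third lemma then apply.

**Proof of Proposition 4.** Take a convex $\psi\in\mathbb H$, and put $\zeta=\eta+\psi$. Let $H_2$ have tangent $\xi=b\eta+\delta\sqrt\rho\,\zeta$ at scale $m^{-1/2}$. Let $H_1=(\chi_t)_\#H_2$, with $t=\delta\sqrt{N/(nm)}$. Then $H_2\le_cH_1$. By Lemma 3, the tangent of $H_1$ at scale $n^{-1/2}$ is
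$$\sqrt{\rho/\bar\rho}\;\xi-\delta\psi/\sqrt{\bar\rho}=a\eta-\delta\sqrt{\bar\rho}\,\zeta.$$
The log-likelihood ratio of the alternative to $(H_1,H_2)$ is thus asymptotically normal, with variance $\delta^2(\bar\rho+\rho)\|\zeta\|^2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\delta\|\zeta\|-z_\alpha)$. Now minimise over $\psi$.

If $\psi$ is affine, take for $H_2$ the law of $Y_1-m^{-1/2}\xi(Y_1)$. Then $H_1$ and $H_2$ are affine images of the same member of $\{G_t\}$, which gives the second assertion. ∎

**Proof of Theorem 1.** Write $g=e^{-V}$ on $I_G$, with $V$ convex. For $v\in\mathbb H$,
$$\|v\|^2=\int v'^2g\,dx+\int v^2g\,dV'.\tag{4}$$
For compactly supported $v$, this follows by integrating by parts. Such functions are dense in $\mathbb H$, and convergence in $\mathbb H$ implies local uniform convergence, so (4) extends to $\mathbb H$. In particular, $v'$ and $V'v$ belong to $L^2(G)$.

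Let $\psi\in\mathbb H$ be convex and $\zeta=\eta+\psi$. We shall find an affine $\ell$ such that $u=\eta-\ell$ and $v=\psi+\ell$ satisfy $uv\ge0$ everywhere. Then $|u|\le|\zeta|$ and $u'$ is bounded, so $u$, $v$ and $\ell$ belong to $\mathbb H$. We shall also show that
$$\langle u,v\rangle=\int u'v'g\,dx+\int uvg\,dV'\ge0.\tag{5}$$
This gives $\|\zeta\|\ge\|u\|\ge i_G$, proving the theorem.

Suppose first that $\zeta$ is monotone or non-negative. As $\eta'$ increases and $-\psi'$ decreases, some constant lies between them everywhere. Take it as the slope of $\ell$, so that $u'v'\ge0$. If $\zeta$ is monotone, then $u$ and $v$ are monotone in the same direction, and the same argument gives an intercept with $uv\ge0$. If $\zeta\ge0$, then $\inf u+\inf v=\inf\zeta$, and we choose the intercept so that $\inf u=0$. In both cases, the integrands in (5) are non-negative.

Otherwise, $\{\zeta<0\}$ is a non-empty bounded interval $(p,q)$. Let $\ell$ interpolate $\eta$ at $p$ and $q$. By convexity, $u,v\le0$ on $(p,q)$. On the rest of $I_G$, we have $u,v\ge0$ and $u'v'\ge0$. It remains to consider $(p,q)$, where
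$$d(uv)'=2u'v'\,dx+u\,dv'+v\,du'\le2u'v'\,dx.$$
Put $E=\{(uv)'+V'uv\}g$. Then
$$dE=g\,d(uv)'+uvg\,dV'-V'^2uvg\,dx\le2u'v'g\,dx+2uvg\,dV'.$$
Now, $E=u'vg+u(v'+V'v)g$. At $p$, we have $vg\to0$ and $u(x)=O(x-p)$, while $(v'+V'v)g$ is integrable. So $E\to0$ along a sequence tending to $p$, and likewise at $q$. Integrating the last display shows that the contribution of $(p,q)$ to (5) is non-negative. ∎

**Proof of Lemma 1.** Let $\bar\beta(F,G)$ be the power of the unmodified procedure. Let $\Sigma\in[0,B]$ be the sum of the isotonic statistics, and put
$$p(F,G)=\frac12+\frac{\mathbb E_F\Sigma-\mathbb E_G\Sigma}{2B}.$$
Pass from $(F,G)$ to $(F',G')$, where $F'\le_cF$ and $G\le_cG'$. Then $p$ increases, by $\Delta p$, say. Under the coupling, the selection changes only if $\Sigma$ drops by at least one. This has probability at most $\mathbb E_G\Sigma-\mathbb E_{G'}\Sigma\le2B\Delta p$. Since each candidate test is monotone,
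$$\bar\beta(F',G')-\bar\beta(F,G)\ge-2B\Delta p.\tag{6}$$

From $M$ fresh observations of each sample, we can generate a coin with success probability $p$. Let $j=\lceil r/2+\sqrt{r/\epsilon}\,\rceil$, $A(p)=P(\mathrm{Bin}(r,p)\ge j)$ and $\bar A=1-A$. Chebyshev's inequality gives $A(1/2)\le\epsilon$. The local limit theorem gives $A'(1/2)\to\infty$ as $r\to\infty$. Since $A$ is a beta CDF with log-concave density, $A'/\bar A$ is increasing. We can therefore fix $r$ so that
$$A'(p)\ge(2B/\epsilon)\bar A(p),\qquad p\ge1/2.$$

The modified test is as follows. Toss $r$ coins, and reject if there are at least $j$ successes. Otherwise, toss $r$ more, and accept if there are at least $j$ failures. Otherwise, reject with probability $\epsilon$, accept with probability $\epsilon$, and follow the original procedure with probability $1-2\epsilon$. The power is
$$f(p,\gamma)=A(p)+\bar A(p)\bar A(1-p)\gamma,\qquad\gamma=\epsilon+(1-2\epsilon)\bar\beta\in[\epsilon,1-\epsilon].$$
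Its partial derivatives are $f_\gamma=\bar A(p)\bar A(1-p)$ and
$$f_p=A'(p)\{1-\bar A(1-p)\gamma\}+\bar A(p)A'(1-p)\gamma.$$
Both terms of $f_p$ are non-negative. The first is at least $2Bf_\gamma$ if $p\ge1/2$, and the second is at least $2Bf_\gamma$ if $p\le1/2$. By (6), $f$ increases along the segment joining the two values of $(p,\gamma)$. The test is thus monotone. If $F=G$, then $p=1/2$ and $\bar\beta=\alpha'$, which gives the remaining claims. ∎

**Proof of Theorem 2.** We begin with the omnibus test. Split a fixed sample uniformly at random into parts of sizes $n'$ and $m'$. Since
$$\frac{e^{-\Psi(u,v)}}{u+v+1}\le\binom{u+v}u\le e^{-\Psi(u,v)},$$
each vector of cell counts has probability at most $(N+1)e^{-\mathcal I}$. There are at most $(N+1)^K$ such vectors, and $D\le\mathcal I$. Hence $\mathbb Ee^D\le(N+1)^{K+1}$. Applying this to independent splits of $X$ and $Y$, we obtain, for all data,
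$$0\le Q\le(N+1)^{2K+2}e^{-c}\le\varepsilon N^{-4}.\tag{7}$$
It follows that $0\le\varphi\le1$.

If $F=G$, exchanging $X^2$ and $Y^1$ preserves the joint distribution and turns $T$ into $T^*$. Therefore $\mathbb EQ=P(T\ge c)$. Also, $W(X)$ and $W(Y)$ are U-statistics with the same kernel, so they have the same mean. Hence $\mathbb E\varphi=\alpha$.

Next, apply a strictly increasing concave map to $X$. Then $T$ and $\mathbf r(X)$ increase. Since $Q$ is a function of $\mathbf r(X)$ and $\mathbf r(Y)$, it can change only if some entry of $\mathbf r(X)$ increases by at least one. In that case, $\varepsilon W(X)$ increases by at least $\varepsilon N^{-4}$, which by (7) covers the change in $Q$. So $\varphi$ increases. The same argument applies to convex maps of $Y$.

For the adaptive test, we first check that $M(k)$ exists. The values $Y_i-\tau\eta_0(Y_i)$, $i\le M$, form a sample from $G_\tau$. Their $j$-th spacing is that of the pilot multiplied by $1-\tau w(u_j)$, for some $u_j\in[G(Y_{(j)}),G(Y_{(j+1)})]$. By the Glivenko–Cantelli theorem and the uniform continuity of $w$, their ratios differ uniformly by $o_P(1)$ from those of the second sample in step 1. This holds uniformly in $G$, as $M\to\infty$. The members of $\mathcal D_k$ are bounded Lipschitz functions of the ratios, and a U-statistic with a bounded kernel has variance $O(1/M)$. Thus, for fixed $k$, all the estimates are consistent uniformly in $G$.

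A strictly increasing concave map multiplies the spacings by a decreasing positive sequence, and conversely. This operation commutes with the multiplication in step 1, so the rounded ratios of both samples are isotonic in the pilot. Multiplied by $M$, they satisfy the conditions of Lemma 1. The candidate tests are exact and monotone by Proposition 1, with groups as blocks. Step 4 preserves both properties, since it replaces the power $\beta_1$ by $1-(1-\beta_1)(1-\beta_2)$, where $\beta_2$ is the power of the omnibus test.

The overall level is continuous in $\alpha'$ and within $4/k+1/\nu$ of it. Hence $\alpha'$ exists for large $\nu$, and $\alpha'\to\alpha$. ∎

**Proof of Theorem 3.** Consider samples $x,y$ of sizes $n',m'\to\infty$, with $n'/(n'+m')\to\rho$, whose empirical CDFs converge uniformly to $F$ and $G$. We claim that
$$\liminf\frac{D(x,y)}{n'+m'}\ge J_\rho(F,G).\tag{8}$$
Both pairs in $T$ have limiting proportion $\rho$, and their total sizes are $n$ and $m$. So (8) and the Glivenko–Cantelli theorem give $T/N\ge J_\rho(F,G)-o_P(1)$. Since $c=\log(1/\alpha_N)+o(N)$, and $\varphi\ge1-3\varepsilon$ on $\{T\ge c\}$, the theorem follows.

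Let $x',y'$ attain the minimum in $D$. Plot the empirical CDF of $y'$ against that of $x'$, obtaining an increasing lattice path from $(0,0)$ to $(1,1)$. Pass to a subsequence which realises the lower limit in (8), and along which these paths converge to a continuous increasing curve $\Gamma$. If $(u,v)$ lies strictly below $\Gamma$, then eventually
$$y'_{(\lceil m'v\rceil)}<x'_{(\lceil n'u\rceil)}.\tag{9}$$
Strictly above $\Gamma$, the inequality is reversed.

We only consider $u,v\in(0,1)$ at which the quantile functions are continuous, so that the empirical quantiles of $x$ and $y$ converge. Let $Z$ be the set of points $(F^{-1}(u),G^{-1}(v))$ with $(u,v)$ strictly below $\Gamma$. Define
$$h(\xi)=\sup\{\bar\upsilon:(\bar\xi,\bar\upsilon)\in\operatorname{conv}Z,\ \bar\xi\le\xi\},\qquad\sup\emptyset=-\infty.$$
This function satisfies the assumptions of Lemma 2, and $G^{-1}(v)\le h(F^{-1}(u))$ below $\Gamma$. We show that the opposite inequality holds above $\Gamma$.

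Suppose that it fails at a point with quantiles $(\xi_2,\upsilon_2)$. Then $\operatorname{conv}Z$ contains a point with $\bar\xi\le\xi_2$ and $\bar\upsilon>\upsilon_2$. Moving it upwards within a triangle with vertices in $Z$, we may assume that it lies on a segment joining $(\xi_1,\upsilon_1),(\xi_3,\upsilon_3)\in Z$, with $\xi_1\le\xi_3$. Since $\Gamma$ is increasing, no point of $Z$ has both $\xi\le\xi_2$ and $\upsilon\ge\upsilon_2$. It follows that $\xi_1<\xi_2<\xi_3$, $\upsilon_1<\upsilon_2<\upsilon_3$, and
$$\frac{\xi_2-\xi_1}{\xi_3-\xi_1}>\frac{\upsilon_2-\upsilon_1}{\upsilon_3-\upsilon_1}.$$
The constraints in $D$ give $R_{ijl}(x')\ge R_{ijl}(x)-1/N$ and $R_{ijl}(y')\le R_{ijl}(y)+1/N$. So the same strict inequality eventually holds for the corresponding order statistics of $x'$ and $y'$. As (9) holds at the two outer points, it then holds at the middle one. This is a contradiction.

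Thus $\Gamma$ is the completed graph of $G\circ h\circ F^{-1}$. In particular, it passes through $(h_\#F(z),G(z))$ for every real $z$. Fix finitely many values of $z$, and cut the pooled ranks at cell boundaries whose points on the lattice path converge to these points. This is possible because $K\to\infty$.

Merging cells decreases $\mathcal I$, since $\Psi$ is subadditive. Hence the lower limit in (8) is at least the divergence $\mathrm{JS}_\rho$ between $h_\#F$ and $G$, restricted to the chosen partition of $[-\infty,\infty]$. Refining the partition gives $\mathrm{JS}_\rho(h_\#F,G)$, and Lemma 2 yields (8). ∎

**Proof of Theorem 4.** Consistency follows from step 4, Theorem 3 and Proposition 3. For the local power, put
$$Z_k=k^{-1/2}\sum_{i=1}^kS\eta(Y_i),\qquad\mathrm{eff}(\kappa)=\mathrm{Cov}_G(\kappa,Z_k)/\sigma_\kappa.$$
We show that $\mathcal D_k$ contains a nearly optimal statistic, that the pilot finds one, and that ranking loses nothing.

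*The set $\mathcal D_k$.* For $0<u_1<u_2<u_3<1$, let $x_i=G^{-1}(u_i)$ and $R=(x_2-x_1)/(x_3-x_1)$. Define
$$L_{\mathbf u}(\psi)=\frac{(1-R)\psi(x_1)+R\psi(x_3)-\psi(x_2)}{x_3-x_1}.$$
These functionals are continuous on $\mathbb H$, because
$$\psi(x)=\mathbb E\big[\{\mathbf 1(Y_1\le x)-G(x)\}S\psi(Y_1)\big]/g(x).\tag{10}$$
A function is concave if and only if all the $L_{\mathbf u}$ are non-positive on it. Hence they generate a dense subcone of the polar of the cone of concave functions. Since $e_G$ is the distance from $\eta$ to the latter cone, projection gives
$$e_G=\sup L(\eta),$$
over finite non-negative combinations $L=\sum\lambda_{\mathbf u}L_{\mathbf u}$ with $\|L\|\le1$.

Fix such an $L$ with $\|L\|=1$. At $x=G^{-1}(u)$, where $g$ is positive and continuous, the sample quantile equals $x-\{G_k(x)-u\}/g(x)+o_P(k^{-1/2})$, with $G_k$ the empirical CDF of the block (Ghosh, 1971). Form the combination of block ratios corresponding to $L$, round its coefficients and its centring to multiples of $1/k$, and multiply by $\sqrt k$. By the delta method and (10), it converges jointly with $Z_k$ to a normal vector. Its limiting variance is one, and the covariance is $L(\eta)$.

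After truncation at a fixed integer $C$, variances and covariances also converge. Letting $C\to\infty$, and noting that $0\in\mathcal D_k$, we obtain
$$\liminf_{k\to\infty}\max_{\kappa\in\mathcal D_k}\mathrm{eff}(\kappa)\ge e_G.\tag{11}$$

*The selection.* Let $f_0$ and $f_\tau$ be the root densities of a block under $G$ and $G_\tau$. Write the root density of $G_\tau$ as $c_\tau\sqrt g+v$, with $v\perp\sqrt g$. Then $v=\tau\sqrt g\,S\eta/2+o(\tau)$ and $c_\tau=1-O(\tau^2)$. In the expansion of the $k$-fold product, all terms are orthogonal, and those with at least two factors $v$ have total norm $O(k\tau^2)$. Therefore
$$f_\tau-f_0=\tfrac12\tau\sqrt k\,Z_kf_0+o(\tau\sqrt k)\quad\text{in }L^2.$$
Let $\bar\kappa=\kappa-\mathbb E_G\kappa$, so that $|\bar\kappa|\le2k$. Then
$$\mathbb E_{G_\tau}\bar\kappa=2\int\bar\kappa f_0(f_\tau-f_0)+\int\bar\kappa(f_\tau-f_0)^2=\tau\sqrt k\,\sigma_\kappa\{\mathrm{eff}(\kappa)+o(1)\}+O(k^2\tau^2).$$
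Since $\sqrt k\,\sigma_\kappa\ge1$ and $k^2\tau\to0$, we have $\Delta(\kappa)=\mathrm{eff}(\kappa)+o(1)$, uniformly on $\mathcal D_k$. By (11) and the choice of $M$,
$$\mathrm{eff}(\hat\kappa)\ge e_G-o_P(1)$$
under $G$. By contiguity, this also holds under the local alternatives.

*The rank test.* Take any sequence $\kappa\in\mathcal D_k$, and let both samples come from $G$. Let $\xi_i$ be the standardised group scores, with CDF $\Lambda$. Apart from the normal noise, their summands are bounded by $2k^{3/2}/\sqrt q\to0$. So $\Lambda\to\Phi$. As the variances equal one, the quantile functions converge in $L^2$, that is,
$$\mathbb E\{\Phi^{-1}(\Lambda(\xi_i))-\xi_i\}^2\to0.$$

Let $n_*$ and $m_*$ be the numbers of groups, and $N_*=n_*+m_*$. Put $c_i=\sqrt{m_*/(n_*N_*)}$ for the $X$-groups and $c_i=-\sqrt{n_*/(m_*N_*)}$ for the $Y$-groups. By Hájek's projection theorem (van der Vaart, 1998, Theorem 13.5), the standardised normal scores statistic equals $\sum c_i\Phi^{-1}(\Lambda(\xi_i))+o_P(1)$. Hence it equals $\sum c_i\xi_i+o_P(1)$.

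The squares of the $\xi_i$, and of the normalised group sums of $S\eta$, are uniformly integrable. By Lindeberg's theorem, along any subsequence on which $\mathrm{eff}(\kappa)$ converges, $\sum c_i\xi_i$ is jointly asymptotically normal with
$$an^{-1/2}\sum S\eta(X_i)+bm^{-1/2}\sum S\eta(Y_i).$$
The groups contain all but a vanishing fraction of each sample, so the covariance is $\delta\,\mathrm{eff}(\kappa)+o(1)$. By Le Cam's third lemma, the power of the rank test is $\Phi(\delta\,\mathrm{eff}(\kappa)-z_\alpha)+o(1)$, uniformly on $\mathcal D_k$.

Finally, the pilot is independent of the groups. Steps 3 and 4 alter the decision with vanishing probability under $G$, and hence under the local alternatives. The lower limit of the power is therefore at least $\Phi(\delta e_G-z_\alpha)$. Theorem 2 and Proposition 4 give the reverse inequality, and Theorem 1 gives the last assertion. ∎

## References

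Aly, E.-E.A.A., 1990. On testing for convex-ordering. *Statistics & Decisions* 8.

Barlow, R.E., Doksum, K.A., 1972. Isotonic tests for convex orderings. *Sixth Berkeley Symposium*, vol. 1, 293–323.

Bickel, P.J., Doksum, K.A., 1969. Tests for monotone failure rate based on normalized spacings. *Annals of Mathematical Statistics* 40, 1216–1235.

Bonnefont, M., Hillion, E., Saumard, A., 2024. Covariance inequalities for convex and log-concave functions. *ALEA* 21.

Ghosh, J.K., 1971. A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics* 42, 1957–1961.

Hájek, J., 1962. Asymptotically most powerful rank-order tests. *Annals of Mathematical Statistics* 33, 1124–1147.

Hájek, J., 1974. Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Annals of Statistics* 2, 75–83.

Hoeffding, W., 1965. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics* 36, 369–401.

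Hollander, M., Park, D.H., Proschan, F., 1986. Testing whether F is "more NBU" than is G. *Microelectronics and Reliability* 26, 39–44.

Hu, Y., 1997. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *Journal of Theoretical Probability* 10, 835–848.

Lando, T., Arab, I., Oliveira, P.E., 2023. Transform orders and stochastic monotonicity of statistical functionals. *Scandinavian Journal of Statistics* 50, 1183–1200.

Lando, T., Benjrada, M.E.-S., 2025. A new class of tests for convex-ordered families based on expected order statistics. arXiv:2501.14075.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Moses, L.E., 1963. Rank tests of dispersion. *Annals of Mathematical Statistics* 34, 973–983.

Proschan, F., Pyke, R., 1967. Tests for monotone failure rate. *Fifth Berkeley Symposium*, vol. 3.

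Ramdas, A., 2026. Log-optimal two-sample testing by betting. arXiv:2611.19062.

Randles, R.H., Fligner, M.A., Policello, G.E., Wolfe, D.A., 1980. An asymptotically distribution-free test for symmetry versus asymmetry. *Journal of the American Statistical Association* 75, 168–172.

van der Vaart, A.W., 1998. *Asymptotic Statistics*. Cambridge University Press.

van Zwet, W.R., 1964. *Convex Transformations of Random Variables*. Mathematical Centre Tracts 7, Amsterdam.
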